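# The Cost of Re-solving Two-stage Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage stochastic linear program (2-SLP) is rarely solved only once, and data-driven policies try to make earlier solves pay for later ones. We determine how much work can be saved, counting the scenario subproblems solved. One normalized instance with $d$ first-stage variables needs order $d/\epsilon^2$ of them in the worst case to reach accuracy $\epsilon$. When $k$ first-stage right-hand sides vary, we solve any sequence of $n$ instances with $\tilde O(d\epsilon^{-2}n^{(1-2/k)_+})$ subproblems in total, training included. For $k\le2$, a feasible $\epsilon$-optimal policy for *all* right-hand sides therefore costs, up to logarithms, the same as one instance. When the costs, the recourse data and the distribution also drift, the total is $\tilde O(d\epsilon^{-2}(1+\mathrm{mst}))$, where $\mathrm{mst}$ is the length of a minimum spanning tree of the instances. Once $d$ is at least of order $k+\log n$, both rates are optimal up to logarithms among methods that see the second stage through cuts. We assume no smoothness, nondegeneracy or uniqueness of solutions, and the bounds do not depend on the number of scenarios or optimal bases.

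## 1 Introduction

We consider the family of 2-SLPs

$$
v(b)=\min\{F(x):=\mathbb E f(x,\xi)\ \mid\ x\in\mathcal X(b)\},\qquad \mathcal X(b):=\{x\in\mathcal X\mid Ax=b\},\tag{1}
$$

in which the cost of decision $x$ in scenario $\xi$ is

$$
f(x,\xi)=c^\top x+\min\{q^\top y\mid Wy=h(\xi)-T(\xi)x,\ y\ge0\}.\tag{2}
$$

The polytope $\mathcal X\subset\mathbb R^d$ holds the first-stage constraints that never change. The $k$ rows of $A$ hold those whose right-hand side $b$ ranges over a set $\mathcal B\subseteq A\mathcal X$. The L-Shaped method (Van Slyke and Wets, 1969), stochastic decomposition (Higle and Sen, 1991) and stochastic approximation (Nemirovski et al., 2009) all learn about $F$ by solving subproblems (2). We take the number of these solves as the measure of work.

Sharma and Gangammanavar (2026) ask how earlier runs of such algorithms can be used when the parameters change. They fit a piecewise linear policy to the optimal bases found so far, and they show that their sequential training procedure stops after finitely many rounds. Their analysis does not bound the training effort, and the policy may be infeasible outside the observed cells. They leave drift in the second-stage uncertainty as an open direction.

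This leaves a basic question. With training counted, how much cheaper are $n$ related instances than $n$ unrelated ones? We answer it for changing right-hand sides and for general drift.

### 1.1 Relations to Parametric Optimization and Variance Reduction

Exact parametric methods, and methods that learn bases (Ng et al., 2018; Sharma and Gangammanavar, 2026), face a number of optimal bases that can be exponential. Nemesch et al. (2026) discuss this and study approximations for deterministic linear programs.

Approximate methods usually solve the problem on a grid. Convex approximation leads to grids of order $\epsilon^{-k/2}$ (Dudley, 1974; see Giesen et al., 2012, for solution paths). One stochastic instance costs order $d/\epsilon^2$ in the worst case (Agarwal et al., 2012), so solving the grid points separately costs order $d\epsilon^{-2-k/2}$. We know of no better earlier bound for (1).

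Dong et al. (2025) share gradient information along a solution path, assuming smoothness and strong convexity. The tracking results of Wilson et al. (2016) and Cutler et al. (2023) also rest on strong convexity. A 2-SLP generally has neither property.

Our method combines several known ideas.

- Multilevel estimation across a parameter space comes from Heinrich and Sindambiwe (1999), who treat smooth integrands.
- Control variates were used in stochastic linear programming by Higle (1998). Our gradient estimate has the form used by Johnson and Zhang (2013) for smooth functions.
- The iteration is the online Newton step of Hazan et al. (2007), analyzed through a second-order regret bound as in van Erven and Koolen (2016).
- Carmon et al. (2024) use the nonnegativity of linearization errors to analyze a single sample average problem.
- We compare objectives through their optimality gaps, as Huang and Wang (2023) do, and we use the parametrization of Minty (1962) and the spanning-tree accounting of Imase and Waxman (1991).

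The new step is to show that old cuts reduce variance for a new *nonsmooth* problem, even if its solution is far from the old one, and that this gain survives repeated reuse of estimated cuts.

### 1.2 Contributions

1. In Section 2 we show that a stored solve which is $\delta$-close to a new problem lowers the cost of solving it from $d/\epsilon^2$ to $\tilde O(d\delta/\epsilon^2)$ subproblems, for $\delta\ge\epsilon$. The result can be stored and reused in turn.
2. In Sections 3.1 and 3.2 we give static and sequential procedures for $k$ varying right-hand sides. Their output is always feasible.
3. In Section 3.3 we allow any number of right-hand sides, the costs, the recourse data and the distribution to change together.
4. In Section 4 we prove matching lower bounds. They hold for 2-SLPs with complete recourse in which only $h$ is random.

The table lists the numbers of subproblem solves, omitting logarithms and factors $C^k$ in the second row.

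| Goal | Separate solves | This paper |
|---|---|---|
| $n\le\epsilon^{-k/2}$ right-hand sides | $d\epsilon^{-2}\,n$ | $d\epsilon^{-2}\,n^{(1-2/k)_+}$ |
| A policy for all right-hand sides | $d\epsilon^{-2-k/2}$ | $d\epsilon^{-\max\{2,\,1+k/2\}}$ |
| All instances on a path of length $V\ge1$ | $dV\epsilon^{-3}$ | $dV\epsilon^{-2}$ |

### 1.3 A Motivating Example

Sharma and Gangammanavar (2026) point to economic dispatch, which a grid operator may repeat every five minutes. Suppose first that only the level and the spread of the net-load forecast change between runs. Then $k=2$ (see Remark 2), and all future runs together have the worst-case cost of one run, up to logarithms.

Suppose instead that prices, capacities and forecasts all move. Then our bound depends on how far the data travel during the day. Dispatching more often along the same trajectory affects it only through a logarithm.

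### 1.4 Notations and Background

We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, $a_-=\max\{-a,0\}$ and $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms. Throughout, $0<\epsilon\le1$ is the accuracy and $0<\beta<1$ is the failure probability. A decision is *$\epsilon$-optimal* for $b$ if it lies in $\mathcal X(b)$ and costs at most $v(b)+\epsilon$.

After eliminating fixed and redundant equations, $\mathcal X$ is full-dimensional and $1\le k\le d$. By John's theorem (John, 1948), we may choose coordinates in which the symmetric body $\mathcal X-\mathcal X$ contains the unit ball and lies in the ball of radius $\sqrt d$. An affine function that varies by at most $G$ over $\mathcal X$ is then $G$-Lipschitz.

## 2 Re-solving from a Record

A *subproblem solve* at a trial point $x'\in\mathcal X$ and a scenario $\xi$ returns an optimal dual solution $\pi$ of (2), chosen by a fixed measurable rule. This gives the *cut*

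$$
\ell_{x',\xi}(x)=c^\top x+\pi^\top(h(\xi)-T(\xi)x).
$$

It satisfies $\ell_{x',\xi}\le f(\cdot,\xi)$, with equality at $x'$. Our upper bounds use only this property of (2), so they hold for general convex integrands. We assume the following.

- **A1.** The function $f$ is finite on $\mathcal X$. Independent scenarios can be drawn, and a scenario can be used in more than one solve.
- **A2.** Every cut takes values in $[0,1]$ on $\mathcal X$.
- **A3.** We have $\|Ax\|\le1$ on $\mathcal X$. For each $b\in\mathcal B$, a known map $\Pi_b:\mathcal X\to\mathcal X(b)$ satisfies $F(\Pi_bx)\le F(x)+\|Ax-b\|$.

**Remark 1.** For a finite-valued 2-SLP with finitely many scenarios, A2 and A3 only fix the units. Scale $A$ so that $\|Ax\|\le1$. With basic dual solutions, the cuts take values in some interval of length $\sigma$. Let $\Pi_bx$ be a point of $\mathcal X(b)$ nearest to $x$ in the norm with unit ball $\mathcal X-\mathcal X$. Finding it is a first-stage linear program. By Hoffman (1952), its distance from $x$ is at most $\varkappa\|Ax-b\|$, where $\varkappa$ depends only on $(\mathcal X,A)$. So A2 and A3 hold after shifting costs and measuring them, and $\epsilon$, in units of $\sigma\max\{1,\varkappa\}$.

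### 2.1 The Re-solve Step

A *record* of a solve consists of its integrand, a finite list of trial points, and an affine function $\hat L$. To *replay* the record in scenario $\xi$, we pick one of its trial points uniformly at random and compute the cut $\ell^\circ$ of its integrand there. This takes one subproblem solve. The function $\hat L$ is a stored estimate of $L:=\mathbb E\ell^\circ$. For the integrand $f$ currently of interest, define the record's *residual* and *error* by

$$
D(x)=\mathbb E\,|f(x,\xi)-\ell^\circ(x)|,\qquad e(x)=\hat L(x)-L(x).
$$

In these expectations the record is held fixed.

Records help for the following reason. A cut of $f$ lies below $f$ in every scenario, so $f(x,\xi)-\ell^\circ(x)$ takes values in $[0,1]$ and its variance is at most its mean. Duality will make this mean small at *every* nearly optimal point of a nearby problem. Where those points lie does not matter.

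Let $R$ be a known convex function with chosen subgradients satisfying

$$
|\nabla R(x'')^\top(x-x')|\le6\quad\text{for all }x,x',x''\in\mathcal X.\tag{3}
$$

Algorithm 1 minimizes $F+R$ over a nonempty polytope $K\subseteq\mathcal X$. Each iteration needs two subproblem solves and one first-stage quadratic program.

> **Algorithm 1: Re-solve from a record**
>
> **Input:** $f$, $R$, $K$, a record, a step size $\eta$ and a length $N$. Choose $x_1\in K$ and set $M_0=I$.
>
> For $s=1,\dots,N$:
> 1. Draw $\xi_s$. Compute $\ell_s=\ell_{x_s,\xi_s}$, and replay the record in the same scenario to get $\ell_s^\circ$.
> 2. Set $g_s=\nabla\ell_s-\nabla\ell^\circ_s+\nabla\hat L+\nabla R(x_s)$ and $M_s=M_{s-1}+\eta^2g_sg_s^\top$.
> 3. Set $x_{s+1}=\arg\min_{x\in K}\{\eta\, g_s^\top x+\tfrac12(x-x_s)^\top M_s(x-x_s)\}$.
>
> **Output:** the trial points $x_1,\dots,x_N$ and their mean $\bar x$.

Let $\mathbb E_s$ denote expectation given the history before step $s$. Fix $\rho\in(0,1)$ and a number $\Lambda$ with

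$$
\Lambda\ge d\ln(3dN)+\ln(1/\rho)+3.\tag{4}
$$

The following uniform form of a standard martingale inequality is proved in Appendix A.

**Lemma 1.** *Let $Y_1,\dots,Y_N$ be an adapted sequence of random $G$-Lipschitz functions from $K$ to $[-G,G]$, and let $0<\eta\le1/G$. With probability at least $1-\rho$, every $u\in K$ satisfies*

$$
\sum_{s}\big(\mathbb E_sY_s(u)-Y_s(u)\big)\le\eta G\sum_s\mathbb E_s|Y_s(u)|+\Lambda/\eta .
$$

To state the guarantee for Algorithm 1, put

$$
\Gamma=F+R-\min_K(F+R),\qquad\bar\Gamma=\frac1N\sum_s\Gamma(x_s),\qquad D^+(u)=\frac1N\sum_s\big(F(u)-\mathbb E_s\ell_s(u)\big).
$$

Thus $D^+\ge0$ is the residual of a record with integrand $f$ and trial points $x_1,\dots,x_N$.

**Theorem 1 (Re-solve).** *Let $0\le a\le\Delta$ and $0<\tau\le\Delta$. Suppose that the input record has $|e|\le1$ on $\mathcal X$, and that*

$$
D\le4\Gamma+\Delta,\qquad|e|\le a+\Gamma/8\qquad\text{on }K.\tag{5}
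$$

*Run Algorithm 1 with $\eta=10^{-4}\tau/\Delta$ and $N=\lceil8\Lambda/(\eta\tau)\rceil$. With probability at least $1-\rho$,*

$$
\tfrac12\bar\Gamma+D^+(u)\le2\Gamma(u)+2a+\tau\qquad\text{for all }u\in K.\tag{6}
$$

*In particular, $\Gamma(\bar x)\le4a+2\tau$.*

*Proof.* Let $r_s(u)=g_s^\top(x_s-u)$. The four terms of $g_s$ contribute at most $1$, $1$, $3$ and $6$ to $|g_s^\top(x-x')|$ for $x,x'\in\mathcal X$. Hence $|r_s|\le11$ and $\|g_s\|\le11$. We bound $\bar r(u):=\frac1N\sum_s\mathbb E_sr_s(u)$ from both sides.

**Regret.** The point $x_{s+1}$ is the projection of $x_s-\eta M_s^{-1}g_s$ onto $K$ in the norm defined by $M_s$. Therefore

$$
\|x_{s+1}-u\|^2_{M_s}\le\|x_s-u\|^2_{M_{s-1}}+\eta^2r_s(u)^2-2\eta\, r_s(u)+\eta^2g_s^\top M_s^{-1}g_s .
$$

The last term equals $1-\det M_{s-1}/\det M_s$, which is at most $\ln(\det M_s/\det M_{s-1})$. Sum over $s$, and use $\|x_1-u\|^2\le d$ and $M_N\preceq(1+N)I$. This gives

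$$
\sum_sr_s\le\frac\eta2\sum_sr_s^2+\frac{d+d\ln(1+N)}{2\eta}\le\frac{11\eta}2\sum_s|r_s|+\frac\Lambda\eta .
$$

So the functions $Y_s=r_s-\frac{11\eta}{2}|r_s|$ sum to at most $\Lambda/\eta$. They satisfy $|Y_s|\le\frac32|r_s|$, and Lemma 1 applies with $G=22$. With probability at least $1-\rho$, we obtain

$$
\sum_s\mathbb E_sr_s\le44\eta\sum_s\mathbb E_s|r_s|+2\Lambda/\eta\qquad\text{on }K.
$$

Since $|r|=r+2r_-$ and $44\eta\le\frac12$, it follows that

$$
\bar r(u)\le\frac{176\eta}N\sum_s\mathbb E_s\big[r_s(u)_-\big]+\frac\tau2 .\tag{7}
$$

**Negative part.** Convexity of $R$ and the identity $\ell_s(x_s)=f(x_s,\xi_s)$ give

$$
r_s(u)\ge f(x_s,\xi_s)-\ell_s(u)-\ell_s^\circ(x_s)+\ell_s^\circ(u)+(\hat L+R)(x_s)-(\hat L+R)(u).\tag{8}
$$

Put $Z_s(x)=f(x,\xi_s)-\ell^\circ_s(x)-(F-L)(x)$, so that $\mathbb E_s|Z_s(x)|\le2D(x)$. Using $\ell_s(u)\le f(u,\xi_s)$ in (8), we get

$$
r_s(u)\ge Z_s(x_s)-Z_s(u)+(\Gamma+e)(x_s)-(\Gamma+e)(u).
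$$

By (5),

$$
\mathbb E_s\big[r_s(u)_-\big]\le2D(x_s)+2D(u)+\tfrac98\Gamma(u)+2a\le10\big(\Gamma(x_s)+\Gamma(u)+\Delta\big).
$$

Because $1760\eta\le\tau/(4\Delta)\le\frac14$, inequality (7) becomes

$$
\bar r(u)\le\tfrac14\bar\Gamma+\tfrac14\Gamma(u)+\tau.\tag{9}
$$

**Mean.** Take conditional expectations in (8), average over $s$, and apply (5):

$$
\bar r(u)\ge\bar\Gamma-\Gamma(u)+D^+(u)+\frac1N\sum_se(x_s)-e(u)\ge\tfrac78\bar\Gamma+D^+(u)-\tfrac98\Gamma(u)-2a .
$$

Together with (9), this proves (6). For the last claim, take $u$ with $\Gamma(u)=0$ and use $\Gamma(\bar x)\le\bar\Gamma$. ∎

The input residual in (5) has coefficient $4$ on $\Gamma$, while the output residual in (6) has coefficient $2$. This slack lets us pass records from one problem to the next without letting the coefficient grow.

### 2.2 Refining Records

Define

$$
\delta_j=4^{1-j},\qquad J=\min\{j\mid\delta_j\le\epsilon/12\},\qquad\alpha=\frac{\delta_J}{24(J+1)} .
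$$

Then $\delta_J>\epsilon/48$ and $3\le J=O(\log(2/\epsilon))$. Every sample size below is $O(\Lambda/\alpha^2)$. Hence (4) holds for all of them with a suitable

$$
\Lambda=O\big(d\log(2d/\epsilon)+\log(1/\rho)\big).
$$

A *task* is a pair $P=(f,R)$ satisfying A1, A2 and (3). Its gap function is $\Gamma_P=F+R-\min_{\mathcal X}(F+R)$, which takes values in $[0,7]$.

For $0\le j\le J$, a record with integrand $f$ and mean trial point $\bar x$ is *$j$-accurate* for $P$ if, on $\mathcal X$,

$$
D\le2\Gamma_P+\delta_j,\qquad|e|\le(3j+1)\alpha+\frac{2\alpha}{\delta_j}\Gamma_P,\qquad\Gamma_P(\bar x)\le2\delta_j.\tag{10}
$$

Such a record has $|e|\le1$. Note that a coarse record has a coarse solution, but its mean cut is estimated to the final accuracy near that solution.

A task $P'=(f',R')$ is a *$j$-parent* of $P$ if, for all $x\in\mathcal X$,

$$
\Gamma_{P'}(x)\le2\Gamma_P(x)+4\delta_j,\qquad\mathbb E|f(x,\xi)-f'(x,\xi)|\le4\delta_j.\tag{11}
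$$

**Lemma 2.** *A $j$-accurate record for $P$ can be built with $O(\Lambda J^2\delta_j/\epsilon^2)$ subproblem solves and failure probability at most $3\rho$. For $j=0$ this needs no earlier record. For $j\ge1$ it needs a $(j-1)$-accurate record for a $j$-parent of $P$.*

*Proof.* **Level zero.** Take any single trial point, and let $\hat L$ be the average of $\lceil4\Lambda/\alpha^2\rceil$ independent cuts at it. Apply Lemma 1 to these cuts and to their negatives, with $G=1$ and $\eta=\alpha/2$. This gives $|e|\le\alpha$. The other conditions in (10) hold because $D\le1$, $\Gamma_P\le7$ and $\delta_0=4$.

**Trial points.** Let $j\ge1$, $\delta=\delta_j$ and $\Gamma=\Gamma_P$. Let $D'$ be the residual of the parent's record with respect to $f$, and let $e'$ be its error. From (10), (11) and $\delta_{j-1}=4\delta$,

$$
D'\le4\delta+2(2\Gamma+4\delta)+4\delta=4\Gamma+16\delta,
$$

$$
|e'|\le(3j-2)\alpha+\frac{2\alpha}{4\delta}(2\Gamma+4\delta)=3j\alpha+\frac\alpha\delta\Gamma .
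$$

Apply Theorem 1 with $K=\mathcal X$, $\Delta=16\delta$, $a=3j\alpha\le\delta/8$ and $\tau=\delta/2$. This takes $O(\Lambda/\delta)$ solves. The resulting trial points satisfy the first and third conditions in (10).

**Out-of-sample cut.** Draw $N=\lceil136\Lambda\delta/\alpha^2\rceil$ fresh scenarios. In each one, replay both the new trial points and the parent's record. Let $Y_s$ be the new cut minus the parent's cut, and set

$$
\hat L=\hat L'+\frac1N\sum_sY_s ,
$$

where $\hat L'$ is the parent's stored estimate. Then $e=e'+\frac1N\sum_s(Y_s-\mathbb EY_s)$, and $\mathbb E|Y_s|\le D+D'\le6\Gamma+17\delta$. Apply Lemma 1 to $\pm Y_s$ with $G=2$ and $\eta=\alpha/(68\delta)$:

$$
|e-e'|\le2\eta(6\Gamma+17\delta)+\frac\Lambda{\eta N}\le\alpha+\frac\alpha\delta\Gamma .
$$

Adding the bound on $|e'|$ gives the second condition in (10). In all cases the number of solves is $O(\Lambda\delta_j/\alpha^2)=O(\Lambda J^2\delta_j/\epsilon^2)$. ∎

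## 3 Policies for Two-Stage Stochastic Linear Programming

By Lemma 2, finer records are cheaper. It remains to decide which records to build.

### 3.1 Static Procedure for Policy Design

Two nearby right-hand sides can have very different multipliers, because $v$ has kinks. We therefore index tasks by the sum of a right-hand side and its multiplier. For $z\in\mathbb R^k$ with $\|z\|\le2$, let $P_z$ be the task with

$$
R_z(x)=\tfrac12\|Ax-z\|^2 ,
$$

which satisfies (3) by A3. Write $\Gamma_z$ for its gap function. The next lemma is proved in Appendix B.

**Lemma 3.** *The following hold.*

1. *$\Gamma_z\le2\Gamma_{z'}+\|z-z'\|^2$ on $\mathcal X$.*
2. *Let $\|\lambda\|\le1$, let $x^\lambda$ minimize $F_\lambda(x):=F(x)-\lambda^\top Ax$ over $\mathcal X$, and put $z=Ax^\lambda+\lambda$. Then $\|z\|\le2$ and*
$$\Gamma_z(x)=F_\lambda(x)-F_\lambda(x^\lambda)+\tfrac12\|Ax-Ax^\lambda\|^2 .$$
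3. *For $b\in\mathcal B$, every optimal solution of (1) minimizes $F_\lambda$ over $\mathcal X$ for some $\|\lambda\|\le1$.*

Let $\mathcal Z_0=\{0\}$. For $j\ge1$, let $\mathcal Z_j$ be a maximal $\sqrt{\delta_j}$-separated subset of the ball of radius $2$ in $\mathbb R^k$. Every point of that ball is within $\sqrt{\delta_j}$ of $\mathcal Z_j$. Comparing volumes gives

$$
|\mathcal Z_j|\le n_j:=2^{(j+2)k},\qquad\delta_j=64\,n_j^{-2/k},\qquad n_J\le(3072/\epsilon)^{k/2}.\tag{12}
$$

In this subsection and the next we take $\rho=\beta/(4(J+1)n_J)$. Since $k\le d$, this gives $\Lambda=O(d\log(2d/\epsilon)+\log(1/\beta))$.

> **Algorithm 2: Static procedure at level $j$**
>
> **Training.** For $i=0,\dots,j$ and each $z\in\mathcal Z_i$, build an $i$-accurate record for $P_z$ by Lemma 2. For $i\ge1$, use a nearest point of $\mathcal Z_{i-1}$ as parent. For $z\in\mathcal Z_j$, let $\bar x_z$ be the record's mean trial point and let $V_z=\hat L_z(\bar x_z)$.
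>
> **Decision for $b$ when $j<J$.** Choose $z\in\mathcal Z_j$ maximizing
> $$S_z(b)=V_z+\tfrac12\|A\bar x_z-z\|^2-\tfrac12\|b-z\|^2 .$$
> Run Algorithm 1 from its record with $R=0$ and $K=\mathcal X(b)$. Take $\eta$ and $N$ from Theorem 1 with $\Delta=21\delta_j$ and $\tau=\delta_J$. Return $\bar x$.
>
> **Decision for $b$ when $j=J$.** Find a probability vector $w$ on $\mathcal Z_J$ minimizing
> $$\sum_zw_zV_z+\Big\|\sum_zw_zA\bar x_z-b\Big\|.\tag{13}$$
> Return $\phi(b)=\Pi_b\big(\sum_zw_z\bar x_z\big)$.

**Theorem 2 (Static Policy).** *Under A1–A3, Algorithm 2 always returns a feasible decision. Its training takes*

$$
O\big(\Lambda J^3\epsilon^{-2}\,n_j^{(1-2/k)_+}\big)
$$

*subproblem solves. With probability at least $1-3\beta/4$ all its records are accurate, and then the following hold.*

1. *If $j<J$, the decision for any given $b\in\mathcal B$ takes $O(\Lambda\epsilon^{-2}n_j^{-2/k})$ solves and is $\epsilon$-optimal with probability at least $1-\rho$.*
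2. *If $j=J$, then $\phi(b)$ is $\epsilon$-optimal for every $b\in\mathcal B$ and takes no further solves.*

*In particular, an $\epsilon$-optimal policy for all right-hand sides costs $\tilde O(d/\epsilon^2)$ solves if $k\le2$, and $\tilde O\big(d\epsilon^{-2}(3072/\epsilon)^{k/2-1}\big)$ solves if $k\ge3$.*

*Proof.* Feasibility holds by construction. Write $\delta=\delta_j$.

**Training.** A point $z\in\mathcal Z_i$ and its parent $z'$ satisfy $\|z-z'\|^2\le\delta_{i-1}=4\delta_i$. So (11) holds by Lemma 3(1). By Lemma 2 and (12), level $i$ takes $O(\Lambda J^2\epsilon^{-2}n_i^{1-2/k})$ solves. Summing over $i\le j$ gives the stated cost. There are at most $(J+1)n_J$ records, which gives the stated probability.

For an accurate record at level $j$, (10) yields $0\le(F-L_z)(\bar x_z)\le5\delta$ and $|e(\bar x_z)|\le(3j+5)\alpha\le\delta$. Hence

$$
-6\delta\le V_z-F(\bar x_z)\le\delta.\tag{14}
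$$

**Proof of part 1.** Let $x^\star$ be optimal for $b$ and put $\kappa_z=\Gamma_z(x^\star)$. By parts 2 and 3 of Lemma 3, $\kappa_z=0$ for some $z$ in the ball of radius $2$. By part 1, some $z\in\mathcal Z_j$ therefore has $\kappa_z\le\delta$.

For every $z\in\mathcal Z_j$,

$$
S_z(b)=v(b)-\kappa_z+\big[V_z-F(\bar x_z)+\Gamma_z(\bar x_z)\big],
$$

and the bracket lies in $[-6\delta,3\delta]$. The chosen $z$ thus has $\kappa_z\le10\delta$.

On $\mathcal X(b)$ the function $R_z$ is constant, so $\Gamma_z=\Gamma+\kappa_z$ with $\Gamma=F-v(b)$. There, (10) gives

$$
D\le2\Gamma+21\delta,\qquad|e|\le(3j+21)\alpha+\frac{2\alpha}\delta\Gamma\le\delta_J+\frac\Gamma8 .
$$

Theorem 1 with $a=\tau=\delta_J$ now gives $\Gamma(\bar x)\le6\delta_J\le\epsilon$, using $O(\Lambda\delta/\epsilon^2)$ solves.

**Proof of part 2.** Fix $\lambda$ with $\|\lambda\|\le1$, and let $z^\lambda=Ax^\lambda+\lambda$. Let $z\in\mathcal Z_J$ be nearest to $z^\lambda$. By Lemma 3(1) and (10), $\Gamma_{z^\lambda}(\bar x_z)\le5\delta$. Then Lemma 3(2) gives

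$$
F_\lambda(\bar x_z)\le F_\lambda(x^\lambda)+5\delta\le v(b)-\lambda^\top b+5\delta .
$$

Using (14), and since $\lambda$ was arbitrary,

$$
\max_{\|\lambda\|\le1}\ \min_{z\in\mathcal Z_J}\big\{V_z+\lambda^\top(b-A\bar x_z)\big\}\le v(b)+6\delta .
$$

By the minimax theorem, the left side is the minimum of (13). Finally, A3, convexity of $F$ and (14) give $F(\phi(b))\le v(b)+12\delta_J\le v(b)+\epsilon$. ∎

### 3.2 Sequential Procedure for Policy Design

Now let right-hand sides $b^1,b^2,\dots\in\mathcal B$ arrive one at a time. They need not follow any distribution, they may depend on earlier decisions, and their number need not be known.

At time $t$, let $j(t)$ be the largest $j\le J$ with $n_j\le t$, or $0$ if there is none. The sequential procedure extends the training of Algorithm 2 to level $j(t)$, if this has not been done yet, and then returns that level's decision for $b^t$.

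**Theorem 3 (Total Cost of Re-solving).** *Under A1–A3, the sequential procedure always returns feasible decisions. With probability at least $1-\beta$, all of them are $\epsilon$-optimal. For every $n$, the number of subproblem solves spent on the first $n$ instances, training included, is*

$$
O\Big(\frac{\Lambda J^3}{\epsilon^2}\,\min\big\{n,(3072/\epsilon)^{k/2}\big\}^{(1-2/k)_+}\Big).
$$

*Proof.* Only times $t<n_J$ use Algorithm 1 for a decision. By Theorem 2, the failure probability is at most $3\beta/4+n_J\rho\le\beta$.

Let $n'=\min\{n,n_J\}$. Level $0$ has one record, and every level $i\ge1$ that is built has $n_i\le n'$. So training stays within the stated bound.

At a time $t<n_J$ we have $t<n_{j(t)+1}$, and hence $n_{j(t)}^{-2/k}\le4t^{-2/k}$. The decisions therefore take $O(\Lambda\epsilon^{-2}\sum_{t\le n'}t^{-2/k})$ solves. The sum is at most $3(n')^{(1-2/k)_+}$ if $k\ne2$, and it is $O(J)$ if $k=2$. ∎

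**Remark 2.** Suppose the second-stage right-hand side is $h(\xi)+H(\xi)\vartheta$, with $\vartheta$ in a polytope. This covers changes in the mean and the scale of the uncertainty. Treat $\vartheta$ as extra first-stage variables fixed by extra rows of $A$. If the subproblems are finite for all such $\vartheta$, Theorems 2 and 3 apply to the enlarged model, with $d$ and $k$ increased by the dimension of $\vartheta$.

### 3.3 Sequential Procedure for Drifting Data

We now let instance $t$ be any pair $(f_t,b^t)$ satisfying A1–A3, with $\mathcal X$ and $A$ fixed. Here $\xi$ denotes the random numbers fed to the scenario generator, so $c$, $q$, $W$, $T$, $h$ and the scenario distribution may all change. We assume a known pseudometric on the instances such that

$$
\operatorname{dist}(s,t)\ge\|b^s-b^t\|+\sup_{x\in\mathcal X}\mathbb E|f_s(x,\xi)-f_t(x,\xi)|.\tag{15}
$$

For example, if only the distribution of $h$ changes and the dual solutions have norm at most $C$, then $C\,\mathbb E\|h_s(\xi)-h_t(\xi)\|$ is such a pseudometric. Let $\mathrm{mst}_n$ be the length of a minimum spanning tree of the first $n$ instances. It is at most the path length $\sum_{t<n}\operatorname{dist}(t,t+1)$, and it can be much smaller if conditions recur.

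Let $P_t$ be the task with integrand $f_t$ and $R_t(x)=\|Ax-b^t\|$.

> **Algorithm 3: Sequential procedure for drifting data**
>
> Start with empty index sets $\mathcal I_0,\dots,\mathcal I_J$. At time $t$:
> 1. For $j=0,\dots,J$: if no $s\in\mathcal I_j$ has $\operatorname{dist}(s,t)\le\delta_j/2$, add $t$ to $\mathcal I_j$ and build a $j$-accurate record for $P_t$. For $j\ge1$, use a nearest member of $\mathcal I_{j-1}$ as parent.
> 2. Take a nearest $s\in\mathcal I_J$, and let $\bar x$ be the mean trial point of its level-$J$ record. Return $\Pi_{b^t}\bar x$, using the map that A3 provides for instance $t$.

**Theorem 4 (Total Cost under Drift).** *Algorithm 3 always returns feasible decisions. With probability at least $1-\beta$, all of them are $\epsilon$-optimal. For every $n$, the first $n$ instances take*

$$
O\Big(\frac{\big(d\log(2d/\epsilon)+\log(n/\beta)\big)J^3}{\epsilon^2}\,(1+\mathrm{mst}_n)\Big)
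$$

*subproblem solves.*

*Proof.* At time $t$, use $\rho=\beta/(6(J+1)t^2)$. The failure probabilities in Lemma 2 then sum to less than $\beta$.

**Accuracy.** By (15), the objectives of $P_s$ and $P_t$ differ pointwise by at most $\operatorname{dist}(s,t)$. So

$$
|\Gamma_{P_s}-\Gamma_{P_t}|\le2\operatorname{dist}(s,t).
$$

When level $j\ge1$ is processed, $\mathcal I_{j-1}$ has a member within $\delta_{j-1}/2=2\delta_j$ of $t$, possibly $t$ itself. Hence (11) holds and Lemma 2 applies.

In step 2 we have $\operatorname{dist}(s,t)\le\delta_J/2$, so $\Gamma_{P_t}(\bar x)\le3\delta_J$. The minimum of $F_t+R_t$ is at most the optimal value of instance $t$. By A3, the returned decision is therefore $3\delta_J$-optimal.

**Cost.** Members of $\mathcal I_j$ are more than $\delta_j/2$ apart. Walking around a minimum spanning tree and taking shortcuts gives a tour of $\mathcal I_j$ of length at most $2\,\mathrm{mst}_n$. Thus either $|\mathcal I_j|=1$ or $|\mathcal I_j|\delta_j\le4\,\mathrm{mst}_n$. In both cases $|\mathcal I_j|\delta_j\le4(1+\mathrm{mst}_n)$. Summing the costs in Lemma 2 over the $J+1$ levels finishes the proof. ∎

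## 4 Lower Bounds

A *cut-based method* knows the deterministic data and all instances in advance, but not the scenario probabilities. It may draw any number of scenarios, revisit them, randomize and compute without limit. It observes a scenario only through the optimal values and dual solutions returned by subproblem solves. All the procedures above are of this kind, as are stochastic approximation and the L-Shaped method applied to a sample.

We say that a method *succeeds* on a family if, for every member of the family, each individual decision is $\epsilon$-optimal with probability at least $2/3$.

**Theorem 5 (Lower Bounds).** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge2k+4$, $n\ge1$ and $\nu=n^{-8/d}$. In each case below, there is a family of 2-SLPs satisfying A1–A3, with complete recourse, finitely many scenarios and only $h$ random, on which every successful cut-based method needs the stated number of solves in the worst case.*

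1. *If $\epsilon\le\nu n^{-2/k}/6400$, then $n$ instances that differ only in $b$ need at least*
$$c_0\,\nu^2\,d\,\epsilon^{-2}\,n^{1-2/k}\quad\text{solves.}$$
2. *If $0<p\le1/2$ and $\epsilon\le\nu p/3200$, then $n$ instances that differ only in $c$, at pairwise distance $p/5$, need at least*
$$c_0\,\nu^2\,d\,\epsilon^{-2}\,np\quad\text{solves.}$$

*Both bounds remain true if the method first receives up to $nd/400$ bits of arbitrary information about the distribution.*

The construction gives each instance its own rare event, which is visible only near that instance's optimal decisions. One solve then informs the method about one instance only. The proof is in Appendix C.

**Remark 3.** If $d\ge\log_2n$, then $\nu\ge2^{-8}$. Part 1 then matches Theorem 3 up to logarithms for $k\ge3$ and all $n\le(c_1/\epsilon)^{k/2}$, where $c_1$ is an absolute constant. The largest such $n$ matches the policy cost in Theorem 2, apart from the constant $3072$. For $k\le2$, the case $n=1$ already matches, and $d\ge8$ suffices. In part 2, $\mathrm{mst}_n=p(n-1)/5$. So the linear dependence on $\mathrm{mst}_n$ in Theorem 4 is necessary at every step size from order $\epsilon$ to order one.

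**Remark 4.** When $d$ is much smaller than $\log n$, the factor $\nu^2=n^{-16/d}$ leaves a gap that we do not close. Also, Theorem 5 is an oracle bound. It does not restrict methods that read the full scenario data or exploit a closed form of the distribution.

## 5 Conclusion

We have quantified what earlier solves of a 2-SLP are worth. With $k$ varying right-hand sides, $n$ instances cost as much as $n^{(1-2/k)_+}$ separate solves, up to logarithms, until an explicit policy makes further subproblems unnecessary. Under general drift, the cost grows with the length of a minimum spanning tree of the instances. In both cases it is enough to keep the trial points and one averaged cut from each solve.

These are worst-case results for $\epsilon$-optimal decisions. We have not optimized the constants or tested the procedures numerically. The exact rate for small fixed $d$ and the extension to multistage programs remain open.

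## Appendix: Omitted Proofs

### A Proof of Lemma 1

Fix $u\in K$. Since $\exp(-a)\le1-a+a^2$ for $|a|\le1$, and $Y_s^2\le G|Y_s|$,

$$
\mathbb E_s\exp(-\eta Y_s(u))\le\exp\big(-\eta\,\mathbb E_sY_s(u)+\eta^2G\,\mathbb E_s|Y_s(u)|\big).
$$

By successive conditioning, the exponential of

$$
\eta\sum_s\big(\mathbb E_sY_s(u)-Y_s(u)\big)-\eta^2G\sum_s\mathbb E_s|Y_s(u)|
$$

has expectation at most one. By Markov's inequality, this expression exceeds $\Lambda-3$ with probability at most $\rho(3dN)^{-d}$.

The set $K$ has diameter at most $\sqrt d$, so it contains a $1/N$-net with at most $(1+2\sqrt dN)^d\le(3dN)^d$ points. Take a union bound over this net. Moving $u$ by at most $1/N$ changes the expression by at most $2\eta G+\eta^2G^2\le3$. So with probability at least $1-\rho$, it is at most $\Lambda$ on all of $K$. Dividing by $\eta$ proves the lemma. ∎

### B Proof of Lemma 3

**Proof of part 1.** Let $x_z$ and $x_{z'}$ minimize $F+R_z$ and $F+R_{z'}$ over $\mathcal X$. Put $p=Ax_z$, $p'=Ax_{z'}$ and $w=z'-z$. For $0<s<1$ and $x\in\mathcal X$, convexity of $F$ gives

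$$
0\le\Gamma_{z'}\big((1-s)x_{z'}+sx\big)\le s\,\Gamma_{z'}(x)-\tfrac12s(1-s)\|Ax-p'\|^2 .
$$

Dividing by $s$ and letting $s\to0$ shows that $\Gamma_{z'}(x)\ge\frac12\|Ax-p'\|^2$.

The difference $R_z-R_{z'}$ equals $w^\top Ax$ plus a constant. Hence

$$
\Gamma_z(x)=\Gamma_{z'}(x)-\Gamma_{z'}(x_z)+w^\top(Ax-p')+w^\top(p'-p).
$$

Bound each inner product by half the sum of the squared norms. The first is then at most $\frac12\|w\|^2+\Gamma_{z'}(x)$, and the second is at most $\frac12\|w\|^2+\Gamma_{z'}(x_z)$. This gives $\Gamma_z(x)\le2\Gamma_{z'}(x)+\|w\|^2$.

**Proof of part 2.** By A3, $\|z\|\le2$. Expanding the square shows that $F(x)+R_z(x)$ equals $F_\lambda(x)+\frac12\|Ax-Ax^\lambda\|^2$ plus a constant. Both terms are minimized at $x^\lambda$.

**Proof of part 3.** By A3 and the minimax theorem,

$$
v(b)=\min_{x\in\mathcal X}\{F(x)+\|Ax-b\|\}=\max_{\|\lambda\|\le1}\Big\{\lambda^\top b+\min_{x\in\mathcal X}F_\lambda(x)\Big\}.
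$$

Let $\lambda$ attain the maximum. An optimal solution $x^\star$ of (1) has $F_\lambda(x^\star)=v(b)-\lambda^\top b$, so it minimizes $F_\lambda$. ∎

### C Proof of Theorem 5

**First stage.** Let $m=\lfloor(d-k-1)/2\rfloor$ and $r=d-k-1-m$. Both are at least $d/4$.

By comparing volumes, the unit ball of $\mathbb R^k$ contains points $b^1,\dots,b^n$ at pairwise distance at least $n^{-1/k}$. Apply the same argument in $\mathbb R^m$ and lift the points to the upper unit hemisphere. This gives unit vectors $u^1,\dots,u^n\in\mathbb R^{m+1}$ with $\|u^i-u^j\|^2\ge n^{-2/m}\ge\nu$ for $i\ne j$.

Let $\mathcal B$ be the convex hull of the $b^j$ and the signed coordinate vectors of $\mathbb R^k$. Define $\mathcal U\subset\mathbb R^{m+1}$ from the $u^j$ in the same way. Set

$$
x=(\zeta,u,w)\in\mathcal X=\mathcal B\times\mathcal U\times[-1,1]^r,\qquad Ax=\zeta .
$$

Put $t_j(u)=1-u^\top u^j\in[0,2]$ and $\gamma=\nu/8$. For $i\ne j$ and $u\in\mathcal U$,

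$$
t_i(u)+t_j(u)\ge2-\|u^i+u^j\|\ge2-\sqrt{4-\nu}\ge2\gamma .\tag{16}
$$

So at most one index $j$ has $t_j(u)<\gamma$.

**Second stage.** In part 1, take $p=n^{-2/k}/2$. In both parts, put $\mu=400\epsilon/(p\gamma)$. The hypotheses give $\mu\le1$.

The family is indexed by $\theta\in\{\pm1\}^{n\times r}$, whose $j$th row we write as $\theta_j$. A scenario has independent components $\xi_1,\dots,\xi_n$, with

$$
\mathbb P(\xi_j=0)=1-p,\qquad\mathbb P\big(\xi_j=(i,s)\big)=\frac{p\,(1+\mu s\theta_{ji})}{2r}\quad\text{for }i\in[r],\ s=\pm1 .
$$

Let $Q_0(x,\xi)$ be the least $y\ge0$ that satisfies

$$
y\ge\frac\gamma4(3-sw_i)-t_j(u)-\mathbf 1\{\xi_j\ne(i,s)\}\qquad\text{for all }j,i,s .
$$

The right side of row $(j,i,s)$ is positive only if $\xi_j=(i,s)$ and $t_j(u)<\gamma$. Let the solver return the zero dual solution whenever $Q_0=0$. By (16), its answer at $x$ then depends on at most one component $\xi_j$, and the index $j$ is determined by $x$.

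Keeping only the rows with index $j$ and taking expectations gives

$$
p\,t_j(u)+\mathbb EQ_0(x,\xi)\ge\frac{p\gamma}4\Big(3-\frac\mu r\theta_j^\top w\Big),\tag{17}
$$

with equality when $u=u^j$.

**Instances.** For part 1, define

$$
f=\frac12+\frac{\Psi+Q_0}{10},\qquad\Psi(x)=\max_{i\in[n]}\big\{2\zeta^\top b^i-\|b^i\|^2+p\,t_i(u)\big\},
$$

where $\Psi$ is modeled by one more second-stage variable. Instance $j$ has right-hand side $b^j$. At $\zeta=b^j$, the $i$th term of $\Psi$ equals $\|b^j\|^2-\|b^i-b^j\|^2+p\,t_i(u)$. For $i\ne j$ this is at most $\|b^j\|^2$. Hence $\Psi=\|b^j\|^2+p\,t_j(u)$ on $\mathcal X(b^j)$.

For part 2, instance $j$ has right-hand side $0$ and

$$
f_j=\frac12+\frac{p\,t_j(u)+Q_0}{10}.
$$

These instances differ only in a linear first-stage cost. Since $|f_i-f_j|\le p/5$, the pairwise distance $p/5$ satisfies (15).

On $\mathcal X$, the pieces of $\Psi$ and the functions $p\,t_j$ take values in $[-3,2]$, and the returned pieces of $Q_0$ take values in $[-2,1]$. So A2 holds. Assumption A3 holds with $\Pi_b(\zeta,u,w)=(b,u,w)$, because $\Psi$ is $2$-Lipschitz in $\zeta$.

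**Information required.** In both parts, (17) shows that a feasible decision for instance $j$ has optimality gap at least

$$
\frac{p\gamma\mu}{40}\Big(1-\frac{\theta_j^\top w}r\Big)=\frac{10\epsilon}r\sum_{i=1}^r(1-\theta_{ji}w_i).
$$

Estimate $\theta_{ji}$ by the sign of $w_i$, breaking ties arbitrarily. Every summand is nonnegative, and a wrong sign contributes at least $1$. An $\epsilon$-optimal decision thus has at most $r/10$ wrong signs.

Let $\theta$ be uniformly distributed. A successful method gets an expected fraction of at most $\frac13+\frac23\cdot\frac1{10}=\frac25$ of the $nr$ signs wrong.

We may strengthen each solve so that it reveals the whole component $\xi_j$ on which it depends. Let $\mathcal T$ be everything the method observes, including its own randomness. The entries of $\theta$ are independent. Fano's inequality for each entry, and concavity of the binary entropy $\mathsf h$ in nats, give

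$$
I(\theta;\mathcal T)\ge\sum_{j,i}I(\theta_{ji};\mathcal T)\ge nr\big(\ln2-\mathsf h(2/5)\big)\ge\frac{nr}{50}.\tag{18}
$$

**Information available.** A component that was revealed before adds no information. Given $\theta$ and the past, a new component has the law specified above. Its relative entropy with respect to the law with $\mu=0$ is at most the corresponding $\chi^2$-divergence, which is

$$
2r\cdot\frac{(p\mu/2r)^2}{p/2r}=p\mu^2 .
$$

This reference law does not depend on $\theta$, so each solve adds at most $p\mu^2$ to the mutual information. The initial bits add at most $nd/400\le nr/100$.

By the chain rule, a method that makes at most $N$ solves has $I(\theta;\mathcal T)\le nr/100+Np\mu^2$. Comparing with (18) gives

$$
N\ge\frac{nr}{100\,p\mu^2}=\frac{n\,r\,p\,\gamma^2}{100\cdot400^2\,\epsilon^2}.
$$

Since $r\ge d/4$ and $\gamma=\nu/8$, this proves part 2. Substituting $p=n^{-2/k}/2$ proves part 1. ∎
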